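\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\evgd}{\eps_{\rm vgd}}
\newcommand{\eact}{\eps_{\rm act}}
\newcommand{\ecrit}{\eps_{\rm crit}}
\newcommand{\estat}{\eps_{\rm stat}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Tight Rates for Policy Mirror Descent\\ under Variational Gradient Dominance}
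\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sherman, Koren and Mansour showed that on-policy policy mirror descent (PMD) converges to the best value in any convex policy class that satisfies variational gradient dominance. After $K$ iterations, their rates are $K^{-2/3}$ for Euclidean regularization and $K^{-2/7}$ for negative entropy. We determine the exact exponents. For the same algorithm and under the same assumptions, we improve the entropic rate to $K^{-1/2}$ and prove a matching lower bound. We also show that no twice continuously differentiable, strongly convex regularizer beats $K^{-2/3}$, for any fixed step size and any exploration rate. Finally, we pass this barrier by changing only the proximity term. An on-policy thresholded term gives an $O(1/K)$ rate that is independent of the numbers of states and actions. A Euclidean term that is also averaged over rollouts with one random action gives $O(1/K)$ without $\eps$-greedy exploration.
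\end{abstract}

\section{Introduction}
Many policy optimization methods repeatedly minimize a linear model of the value function plus a penalty for leaving the current policy. Over a policy class $\Pi$, the basic form of this update is
\begin{equation}\label{eq:pmd}
\pi^{k+1}\gets\argmin_{\pi\in\Pi}\ \E_{s\sim\mu^k}\Big[H\ip{\widehat Q^k_s,\pi_s}+\tfrac1\eta B_R(\pi_s,\pi^k_s)\Big].
\end{equation}
Here $\mu^k$ is the occupancy measure of $\pi^k$, $\widehat Q^k$ estimates its action values, $H$ is the effective horizon, and $B_R$ is the Bregman divergence of a regularizer $R$. This is on-policy \emph{policy mirror descent} (PMD).

Most analyses of PMD treat each state separately. They need $\Pi$ to contain all policies \citep{xiao,lan}, or to be nearly closed under the update \citep{agarwal,yuan,alfano}. \citet{skma} removed this requirement. They assumed that $\Pi$ is convex and gradient dominated, added $\eps$-greedy exploration, and proved best-in-class rates that do not depend on the number of states: $K^{-2/3}$ for the Euclidean regularizer and $K^{-2/7}$ for negative entropy.

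Both rates are slower than the $1/K$ of tabular PMD. \citet{skma} traced the loss to two sources, the exploration and the non-smoothness of the entropy, and left open whether either can be avoided. We answer both questions for their algorithm.

\subsection{Main results}
Let $V(\pi)$ be the expected discounted cost of $\pi$, let $V^\star(\Pi)=\min_{\pi\in\Pi}V(\pi)$, and let $A$ be the number of actions. We use the structural assumption of \citet{skma}; see also \citet{bhandari}.

\begin{definition}[Variational gradient dominance]
For $C_\star\ge1$ and $\evgd\ge0$, the class $\Pi$ is $(C_\star,\evgd)$-VGD if every $\pi\in\Pi$ satisfies
\[
V(\pi)-V^\star(\Pi)\le C_\star\max_{\tilde\pi\in\Pi}\ip{\nabla V(\pi),\pi-\tilde\pi}+\evgd .
\]
\end{definition}

\begin{theorem*}[informal]
Consider convex $(C_\star,0)$-VGD classes, exact updates, and the best choice of a fixed step size and an exploration rate.
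\begin{enumerate}[label=(\roman*)]
\item The worst-case rate of entropic PMD is $\Theta(K^{-1/2})$.
\item The worst-case rate of Euclidean PMD is $\Theta(K^{-2/3})$, and no $C^2$ strongly convex regularizer does better.
\item With a different on-policy proximity term in place of the Bregman divergence, the suboptimality is $O(C_\star^2H^3/K)$.
\end{enumerate}
\end{theorem*}

The formal statements are Theorems~\ref{thm:pmd}, \ref{thm:fast} and~\ref{thm:lower}. The upper bounds allow actor errors, critic errors and $\evgd>0$. The lower bounds hold with $A=H=2$ and $C_\star=100$.

\subsection{Discussion: comparison with known rates}
Table~\ref{tab} compares our bounds with those of \citet{skma} and of their follow-up \citep{skmb}, which are the best we know of in this setting.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llccc@{}}
\toprule
Method & Reference & Leading term & Error growth & Lower bound\\
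\midrule
Entropic PMD & \citet{skma} & $C_\star^2A^{3/2}H^3K^{-2/7}$ & $K^{4/7}$ & \\
Euclidean PMD & \citet{skma} & $C_\star^2A^{3/2}H^3K^{-2/3}$ & $K^{1/6}$ & \\
Steepest descent & \citet{skmb} & $C_\star^2AH^4K^{-2/3}$ & $K^{1/6}$ & \\
\midrule
Entropic PMD & Theorems \ref{thm:pmd}, \ref{thm:lower} & $C_\star^{3/2}A^{1/2}H^3K^{-1/2}$ & $K^{1/4}$ & $K^{-1/2}$\\
Euclidean PMD & Theorems \ref{thm:pmd}, \ref{thm:lower} & $C_\star^{5/3}A^{2/3}H^3K^{-2/3}$ & $K^{1/6}$ & $K^{-2/3}$\\
Thresholded term & Theorem \ref{thm:fast} & $C_\star^2H^3K^{-1}$ & $1$ & \\
One-deviation term & Theorem \ref{thm:fast} & $C_\star^2AH^3K^{-1}$ & $1$ & \\
\bottomrule
\end{tabular}
\caption{Best-in-class guarantees for convex VGD classes. Error growth is the power of $K$ that multiplies the square root of the oracle error.}
\label{tab}
\end{table}

\begin{itemize}[leftmargin=*]
\item \textbf{The entropy.} Part of the known gap between the two regularizers came from the analysis. The rest is real: the entropy is polynomially slower than the Euclidean regularizer in the worst case.
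\item \textbf{Exploration.} The Euclidean analysis needs $\eta=O(\sqrt\eps)$. We show that for larger steps the algorithm can cycle forever. Without exploration its rate is no better than $K^{-1/2}$.
\item \textbf{Conservative policy iteration.} \citet{skmb} proved a $1/K$ rate for the method of \citet{kl}, with linear dependence on the oracle error. That method stores a mixture of all past oracle outputs, and their version with $O(1)$ stored policies has rate $K^{-2/3}$. In our $1/K$ methods, as in PMD, each iterate is the output of a single oracle call.
\end{itemize}

\subsection{Additional related work}
\paragraph{Bounds on the linearization error.}
This error is quadratic in the largest per-state change of the policy \citep{kl,trpo,vrcpi}. It is also at most of the order of the square root of the average KL divergence \citep{cpo}. \citet{shi} give a bound linear in the average KL divergence when the start distribution is bounded away from zero. We need such a bound without that assumption. We derive it from the local smoothness argument of \citet{skma} and a standard Hellinger change of measure (see, e.g., \citealp{foster}). Our descent argument compares a proximal step with a Frank--Wolfe step, as in \citet{nesterov}.

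\paragraph{Negative results.}
Mirror descent can escape the boundary slowly \citep{chen}, and softmax policy gradient can suppress good actions for a long time \citep{li,huang}. Our lower bounds must survive $\eps$-greedy exploration, which is designed to prevent these effects. One of our constructions activates coordinates one at a time, an idea familiar from oracle lower bounds \citep{carmon}. \citet{liwei} give an example in which the PMD policies fail to converge although their values converge to the optimum. In our cycling example the values stay suboptimal.

\paragraph{Other restricted classes.}
\citet{deweese} obtain $1/K$ rates, up to an error floor, for mixtures of deterministic policies. They use a multi-step gradient and a different objective.

\section{Preliminaries}
\paragraph{Discounted MDPs.}
An MDP has a finite state set $\cS$, an action set $\cA$ of size $A$, transition laws $\mathbb P_{s,a}$, costs in $[0,1]$, a discount $\gamma\in(0,1)$ and a start distribution $\rho_0$. Put $H=1/(1-\gamma)$. We write $V_\rho(\pi)$ for the discounted cost from a start distribution $\rho$, $Q^\pi_{s,a}\in[0,H]$ for the action values, and
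\[
\mu^\pi_\rho(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s\mid s_0\sim\rho,\pi).
\]
The subscript is dropped when $\rho=\rho_0$. The state transition matrix of $\pi$ is $P_\pi$. The value difference lemma \citep{kl} and the policy gradient theorem \citep{sutton} state that
\begin{align}
V_\rho(\tilde\pi)-V_\rho(\pi)&=H\,\E_{s\sim\mu^\pi_\rho}\ip{Q^{\tilde\pi}_s,\tilde\pi_s-\pi_s},\label{eq:vd}\\
\ip{\nabla V(\pi),\tilde\pi-\pi}&=H\,\E_{s\sim\mu^\pi}\ip{Q^{\pi}_s,\tilde\pi_s-\pi_s}.\label{eq:pg}
\end{align}
We often use that $|\ip{Q^\pi_s,p-q}|\le\frac H2\norm{p-q}_1$ for $p,q\in\Delta(\cA)$.

\paragraph{Norms.}
For $f\colon\cS\to\R$ let $\norm f_\mu^2=\E_{s\sim\mu}f(s)^2$. For $d\in\R^{\cS\times\cA}$ let $\norm d_{\mu,p}^2=\E_{s\sim\mu}\norm{d_s}_p^2$.

\subsection{Problem setup}
Throughout, $\Pi$ is convex and compact. With $u$ the uniform policy, let $\Pi^\eps=\{(1-\eps)\pi+\eps u:\pi\in\Pi\}$. Given a proximity term $\cD_\pi(\tilde\pi)\ge0$ and an arbitrary $\pi^1\in\Pi^\eps$, iteration $k$ minimizes
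\begin{equation}\label{eq:step}
\phi_k(\pi)=H\,\E_{s\sim\mu^k}\ip{\widehat Q^k_s,\pi_s}+\tfrac1\eta\cD_{\pi^k}(\pi)\qquad\text{over }\pi\in\Pi^\eps,
\end{equation}
where $\mu^k=\mu^{\pi^k}$. On-policy PMD is the case $\cD_\pi(\tilde\pi)=\E_{s\sim\mu^\pi}B_R(\tilde\pi_s,\pi_s)$, with $B_R(p,q)=R(p)-R(q)-\ip{\nabla R(q),p-q}$.

\begin{assumption}[Oracles]\label{ass}
For every $k$, the policy $\pi^{k+1}\in\Pi^\eps$ and the estimate $\widehat Q^k$ satisfy
\[
\phi_k(\pi^{k+1})\le\min_{\Pi^\eps}\phi_k+\eact,\qquad\norm{\widehat Q^k-Q^{\pi^k}}^2_{\mu^k,2}\le\ecrit .
\]
We write $\estat=\eact+\ecrit$.
\end{assumption}

The critic condition is that of \citet{skma}. Their actor condition asks that $\ip{\nabla\phi_k(\pi^{k+1}),\pi-\pi^{k+1}}\ge-\eact$ for all feasible $\pi$, which implies ours by convexity.

\section{Improved best-in-class convergence}

\begin{theorem}\label{thm:pmd}
Let $\Pi$ be $(C_\star,\evgd)$-VGD, let $K\ge C_\star A$, and run on-policy PMD under Assumption~\ref{ass}.
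\begin{enumerate}[label=(\roman*)]
\item For $R(p)=\sum_ap_a\log p_a$, $\eta=1/(8H^3)$ and $\eps=(C_\star A/K)^{1/2}$,
\[
V(\pi^K)-V^\star(\Pi)\le O\Big(\frac{C_\star^{3/2}A^{1/2}H^3}{K^{1/2}}+C_\star^{3/4}A^{1/4}H^{3/2}K^{1/4}\sqrt{\estat}\Big)+\evgd .
\]
\item For $R(p)=\frac12\norm p_2^2$, $\eta=\sqrt\eps/(4AH^3)$ and $\eps=(C_\star A/K)^{2/3}$,
\[
V(\pi^K)-V^\star(\Pi)\le O\Big(\frac{C_\star^{5/3}A^{2/3}H^3}{K^{2/3}}+C_\star^{5/6}A^{1/3}H^{3/2}K^{1/6}\sqrt{\estat}\Big)+\evgd .
\]
\end{enumerate}
\end{theorem}

In this section $O(\cdot)$ hides only numerical constants. For $K<C_\star A$ both leading terms exceed $H$, so the restriction on $K$ costs nothing.

We now define two other proximity terms. The \emph{thresholded} term is
\[
\cD^{\rm thr}_\pi(\tilde\pi)=\min_{\tau\ge0}\ \E_{s\sim\mu^\pi}\Big[\tau^2+\frac A\eps\big(\norm{\tilde\pi_s-\pi_s}_1-\tau\big)_+^2\Big].
\]
With it, \eqref{eq:step} is still a convex stochastic program over on-policy states. It has one extra scalar variable, as in the formula of \citet{ru} for conditional value-at-risk.

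For the second term, draw $s\sim\mu^\pi$, a uniform action $a$, and then $s'\sim\mu^\pi_{\mathbb P_{s,a}}$. Let $\bar\mu^\pi$ be the law of $s'$. The usual Monte Carlo estimator of $Q^\pi$ already generates such rollouts. The \emph{one-deviation} term is
\[
\cD^{\rm dev}_\pi(\tilde\pi)=\tfrac12\norm{\tilde\pi-\pi}^2_{\mu^\pi,2}+\tfrac12\norm{\tilde\pi-\pi}^2_{\bar\mu^\pi,2}.
\]

\begin{theorem}\label{thm:fast}
Let $\Pi$ be $(C_\star,\evgd)$-VGD, and run \eqref{eq:step} under Assumption~\ref{ass}.
\begin{enumerate}[label=(\roman*)]
\item For $\cD^{\rm thr}$, $\eta=1/(4H^3)$ and $\eps=1/K$,
\[
V(\pi^K)-V^\star(\Pi)\le O\big(C_\star^2H^3/K+C_\star H^{3/2}\sqrt{\estat}\big)+\evgd .
\]
\item For $\cD^{\rm dev}$, $\eta=1/(2AH^3)$ and $\eps=0$,
\[
V(\pi^K)-V^\star(\Pi)\le O\big(C_\star^2AH^3/K+C_\star A^{1/2}H^{3/2}\sqrt{\estat}\big)+\evgd .
\]
\end{enumerate}
\end{theorem}

\paragraph{Analysis overview.}
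Two numbers attached to $\cD$ govern the rate. The first, $\beta$, compares the linearization error of $V$ with $\cD$. The second, $\kappa$, is the price $\cD$ charges for a short step toward another policy. Section~\ref{sec:smooth} computes both, and Section~\ref{sec:descent} derives a rate of $\beta\kappa/K+\eps$. For the entropy, $\beta$ is independent of $\eps$ and $\kappa$ is of order $1/\eps$. The corresponding product in \citet{skma} is of order $\eps^{-5/2}$.

\subsection{Smoothness relative to the proximity term}\label{sec:smooth}
Write $\cE(\pi,\tilde\pi)=|V(\tilde\pi)-V(\pi)-\ip{\nabla V(\pi),\tilde\pi-\pi}|$.

\begin{lemma}\label{lem:smooth}
For all $\pi,\tilde\pi\in\Pi^\eps$ and $t\in[0,1]$,
\begin{equation}\label{eq:three}
\cE(\pi,\tilde\pi)\le\beta\,\cD_\pi(\tilde\pi),\qquad
\cD_\pi\big(\pi+t(\tilde\pi-\pi)\big)\le\kappa t^2,\qquad
\norm{\tilde\pi-\pi}^2_{\mu^\pi,2}\le2\cD_\pi(\tilde\pi),
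\end{equation}
with the constants below. The first three columns assume $\eps>0$.
\[
\begin{array}{c|cccc}
&\text{entropy}&\text{Euclidean}&\text{thresholded}&\text{one-deviation}\\\hline
\beta&4H^3&2AH^3/\sqrt\eps&2H^3&AH^3\\
\kappa&A/\eps&1&4&2
\end{array}
\]
\end{lemma}

\begin{proof}
Let $\mu=\mu^\pi$, $d=\tilde\pi-\pi$, $n(s)=\norm{d_s}_1$, $\Gamma_{s,a}=|Q^{\tilde\pi}_{s,a}-Q^\pi_{s,a}|$ and $\cD=\cD_\pi(\tilde\pi)$. For $f\colon\cS\to\R$ define $(Uf)_{s,a}=\gamma\,\E_{s'\sim\mu^\pi_{\mathbb P_{s,a}}}f(s')$. Subtracting \eqref{eq:pg} from \eqref{eq:vd}, and applying \eqref{eq:vd} with $\rho=\mathbb P_{s,a}$, gives
\begin{equation}\label{eq:err}
\cE\le H\,\E_{s\sim\mu}\sum_a|d_{s,a}|\,\Gamma_{s,a},\qquad\Gamma\le\min\{H,\tfrac12H^2\,Un\}.
\end{equation}

We first bound $U$. Since $\mu=(1-\gamma)\rho_0+\gamma\mu P_\pi$, we have $\gamma\mu P_\pi\le\mu$. Jensen's inequality then gives $\norm{\gamma P_\pi f}_\mu\le\sqrt\gamma\norm f_\mu$. Hence $\bar f=(1-\gamma)\sum_t\gamma^tP_\pi^tf$ satisfies $\norm{\bar f}_\mu\le\frac{1-\gamma}{1-\sqrt\gamma}\norm f_\mu\le2\norm f_\mu$. As $(Uf)_{s,a}=\gamma\,\E_{\mathbb P_{s,a}}\bar f$, a second use of Jensen's inequality yields\footnote{At this point \citet{skma} use the identity $\sum_{s,a}\mu(s)\pi_{s,a}\mu^\pi_{\mathbb P_{s,a}}=\mu$, which can fail when $\mu$ is not stationary. Inequality \eqref{eq:U} replaces it at the cost of a constant factor.}
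\begin{equation}\label{eq:U}
\E_{s\sim\mu}\sum_a\pi_{s,a}(Uf)_{s,a}^2\le4\norm f_\mu^2,
\qquad\text{and so}\qquad
\E_{s\sim\mu}\sum_a\pi_{s,a}\Gamma_{s,a}^2\le H^4\norm d_{\mu,1}^2 .
\end{equation}

\emph{Entropy.} Let $e=\sqrt{\tilde\pi}-\sqrt\pi$ entrywise, so that $|d|\le2\sqrt\pi\,|e|+e^2$. The KL divergence dominates the squared Hellinger distance, so $\norm e^2_{\mu,2}\le\cD$. Pinsker's inequality gives $\norm d_{\mu,2}^2\le\norm d^2_{\mu,1}\le2\cD$. By \eqref{eq:err}, \eqref{eq:U} and Cauchy--Schwarz,
\[
\cE\le2H^3\norm e_{\mu,2}\norm d_{\mu,1}+H^2\norm e_{\mu,2}^2\le(2\sqrt2+1)H^3\cD .
\]
Bounding KL by $\chi^2$ gives $\mathrm{KL}(\pi_s+td_s\,\|\,\pi_s)\le t^2\sum_a\tilde\pi_{s,a}^2/\pi_{s,a}\le t^2A/\eps$.

\emph{Euclidean.} Cauchy--Schwarz, $\pi_{s,a}\ge\eps/A$ and \eqref{eq:U} give
\[
\cE\le H^3\sqrt{A/\eps}\,\norm d_{\mu,2}\norm d_{\mu,1}\le2AH^3\cD/\sqrt\eps .
\]
The other two inequalities follow from $\cD=\frac12\norm d_{\mu,2}^2$ and $\norm{d_s}_2^2\le2$.

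\emph{Thresholded.} Let $\tau$ attain the minimum. Put $m=(n-\tau)_+$ and $r=\tau+\sqrt{A/\eps}\,\norm m_\mu$. Then $\norm d_{\mu,2}\le\norm n_\mu\le r$ and $r^2\le2\cD$. Also $Un\le\tau+Um$, and
\[
\max_a(Um)_{s,a}^2\le\frac A\eps\sum_a\pi_{s,a}(Um)_{s,a}^2 .
\]
By \eqref{eq:err} and \eqref{eq:U}, $\norm{\max_a\Gamma_{\cdot,a}}_\mu\le H^2r$, and therefore $\cE\le H^3r^2\le2H^3\cD$. For the step $td$, the choice $\tau=2t$ gives $\kappa=4$.

\emph{One-deviation.} By Jensen's inequality and the definition of $\bar\mu=\bar\mu^\pi$,
\[
\E_{s\sim\mu}\sum_a(Un)^2_{s,a}\le A\norm n^2_{\bar\mu}\le A^2\norm d^2_{\bar\mu,2}.
\]
Thus $\cE\le\frac12AH^3\norm d_{\mu,2}\norm d_{\bar\mu,2}\le AH^3\cD$. The other two inequalities follow as in the Euclidean case.
\end{proof}

\subsection{From descent to convergence}\label{sec:descent}
Let $G(\pi)=\max_{\tilde\pi\in\Pi^\eps}\ip{\nabla V(\pi),\pi-\tilde\pi}$. As \citet{skma} observed, exploration nearly preserves VGD. We use the following version, proved in Appendix~\ref{app:expl}.

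\begin{lemma}\label{lem:expl}
If $\Pi$ is $(C_\star,\evgd)$-VGD, then every $\pi\in\Pi^\eps$ satisfies
$V(\pi)-V^\star(\Pi)\le C_\star G(\pi)+\evgd+6C_\star H^3\eps$.
\end{lemma}

\begin{lemma}\label{lem:descent}
Let $\Pi$ be $(C_\star,\evgd)$-VGD. Suppose that Assumption~\ref{ass} holds, that \eqref{eq:three} holds with $\beta\ge H^2$ and $\kappa\ge1$, and that $\eta=1/(2\beta)$. Then
\[
V(\pi^K)-V^\star(\Pi)\le\frac{8C_\star^2\beta\kappa}K+6C_\star H^3\eps+7C_\star\sqrt{\beta\kappa\,\estat}+\evgd .
\]
\end{lemma}

\begin{proof}
Let $\zeta=H\sqrt{\ecrit}$ and $\xi=\eact+\zeta^2/(2\beta)$. In a direction $d$, the linear part of $\phi_k$ differs from $\ip{\nabla V(\pi^k),d}$ by at most $\zeta\norm d_{\mu^k,2}$. For $d=\pi^{k+1}-\pi^k$ and $\cD=\cD_{\pi^k}(\pi^{k+1})$, this is at most $\zeta\sqrt{2\cD}\le\beta\cD+\zeta^2/(2\beta)$. Together with $\cE\le\beta\cD$ and $1/\eta=2\beta$, we get
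\[
V(\pi^{k+1})-V(\pi^k)\le\phi_k(\pi^{k+1})-\phi_k(\pi^k)+\zeta^2/(2\beta).
\]
Compare $\pi^{k+1}$ with $\pi^k+t(\tilde\pi-\pi^k)\in\Pi^\eps$, where $\tilde\pi$ attains $G(\pi^k)$. For every $t\in[0,1]$,
\[
V(\pi^{k+1})-V(\pi^k)\le-t\big(G(\pi^k)-\sqrt2\zeta\big)+2\beta\kappa t^2+\xi .
\]
Set
\[
\Delta_k=V(\pi^k)-V^\star(\Pi)-\evgd-6C_\star H^3\eps-\sqrt2C_\star\zeta,\qquad M=8C_\star^2\beta\kappa .
\]
Then $\Delta_k\le H\le M/4$, and $G(\pi^k)-\sqrt2\zeta\ge\Delta_k/C_\star$ by Lemma~\ref{lem:expl}. The choice $t=(\Delta_k)_+/(4C_\star\beta\kappa)\le1$ gives
\[
\Delta_{k+1}\le\Delta_k-(\Delta_k)_+^2/M+\xi .
\]

We show by induction that $\Delta_k\le a_k:=M/k+\sqrt{M\xi}$. The case $k=1$ is clear. If $a_k>M/2$, then $a_{k+1}\ge a_k/2>M/4\ge\Delta_{k+1}$. Otherwise, since $x\mapsto x-x_+^2/M$ increases on $(-\infty,M/2]$,
\[
\Delta_{k+1}\le a_k-a_k^2/M+\xi\le a_k-M/k^2\le a_{k+1}.
\]
Finally, $\sqrt{M\xi}+\sqrt2C_\star\zeta\le3C_\star\sqrt{\beta\kappa\,\eact}+4C_\star H\sqrt{\kappa\,\ecrit}\le7C_\star\sqrt{\beta\kappa\,\estat}$.
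\end{proof}

\subsection{Proof of the upper bounds}
\begin{proof}[Proof of Theorems~\ref{thm:pmd} and~\ref{thm:fast}]
In each case $\eta=1/(2\beta)$ for the $\beta$ of Lemma~\ref{lem:smooth}. In the order of that lemma, $\beta\kappa$ equals $4AH^3/\eps$, $2AH^3/\sqrt\eps$, $8H^3$ and $2AH^3$. Substitute these products and the stated values of $\eps$ into Lemma~\ref{lem:descent}.
\end{proof}

\section{Matching lower bounds}
We now take $A=2$ and $\gamma=1/2$. Write $\varrho(p)=R(p,1-p)$ and $\psi=\varrho'$. Call $R$ \emph{regular} if $\varrho$ is $C^2$ on $(0,1)$ and $\psi'\ge1$. Rescaling $R$ only rescales $\eta$, so this covers every strongly convex regularizer that is $C^2$ in the interior of the simplex. Examples are the Euclidean regularizer, the negative entropy and the log-barrier.

\begin{theorem}\label{thm:lower}
For every regular $R$ there is $c>0$ with the following property. For all $K\ge1$, $\eta>0$ and $\eps\in[0,1]$, there are an MDP with $A=H=2$, a convex $(100,0)$-VGD class $\Pi$, and $\pi^1\in\Pi^\eps$, such that exact on-policy PMD over $\Pi^\eps$ satisfies
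\[
\min_{k\le K}V(\pi^k)-V^\star(\Pi)\ge cK^{-2/3}.
\]
The right-hand side can be replaced by $cK^{-1/2}$ if $R$ is the negative entropy, and also if $R$ is Euclidean and $\eps=0$.
\end{theorem}

Fix $\iota\in(0,\frac14]$ such that $\max_I\psi'\le1.1\min_I\psi'$ on $I=[\frac14,\frac14+\iota]$. From now on all constants, including those in $O$, $\Omega$ and $\Theta$, depend only on $\iota$ and an upper bound for $\psi'$ on $I$. In particular, it does not help to tune the behavior of $R$ near the boundary as a function of $K$. An \emph{instance} is an MDP, a class and an initial policy as in the theorem. Its \emph{error} at iteration $k$ is $V(\pi^k)-V^\star(\Pi)$.

\paragraph{Analysis overview.}
The hard instances have two exit probabilities $q_1,q_2$. Raising either one to $\frac12$ gives an optimal policy. At every policy, raising at least one of them is a good descent direction, and this implies VGD. Other coordinates, which we call hidden, determine which exit is the good one. If they switch it often enough, both exit probabilities stay near zero.

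There are two ways to keep the hidden coordinates moving. If $\psi$ grows little near zero, PMD overshoots at a rarely visited state, and this sustains a cycle. If $\psi$ grows a lot near zero, the exit probabilities move slowly, and a slow descent along a long path switches them often enough. Every regularizer falls into one of the two cases.

\subsection{Polynomials as value functions}
A \emph{list} is a finite family of ordered monomials $c_m\,x_{i(m,1)}\cdots x_{i(m,d_m)}$ in $x\in\R^n$, with $c_m\ne0$ and $d_m\ge1$. It represents a polynomial $F$ if its sum equals $F$ up to an additive constant. Define
\[
Z=\sum_m2^{d_m}|c_m|,\qquad
w_i(x)=\sum_{(m,j):\,i(m,j)=i}2^{d_m-j}|c_m|\prod_{l<j}x_{i(m,l)} .
\]
We call $w_i$ the \emph{weight} of $x_i$. Monomials in a list may cancel. Adding the pair $\pm\frac W2x_i$ leaves $F$ unchanged and raises $w_i$ by $W$. We call this \emph{padding} $x_i$ by $W$.

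Let $b$ be the Bregman divergence of $\varrho$. For $\eps\le\frac12$, let $\Lambda(x)_i=\frac12+(x_i-\frac12)/(1-\eps)$. This map undoes exploration. It sends $[\eps,\frac12]$ into $[0,\frac12]$, fixes $\frac12$, and lowers each coordinate in that range by at most $\eps$.

\begin{lemma}\label{lem:realize}
Let $\cX\subset[\eps,\frac12]^n\cap(0,1)^n$ be convex and compact, and let a list represent $F$. There are an MDP and an affine family of policies $\pi_x$ with $V(\pi_x)=F(x)/Z+\mathrm{const}$. The convex class $\Pi=\{\pi_x:x\in\Lambda(\cX)\}$ has $\Pi^\eps=\{\pi_x:x\in\cX\}$, and exact PMD over $\Pi^\eps$ is
\begin{equation}\label{eq:xstep}
x^{k+1}=\argmin_{x\in\cX}\ \ip{\nabla F(x^k),x}+\frac1\eta\sum_iw_i(x^k)\,b(x_i,x_i^k).
\end{equation}
\end{lemma}

\begin{proof}
The states are the pairs $(m,j)$ with $j\le d_m$, and an absorbing sink. The start state is $(m,1)$ with probability $2^{d_m}|c_m|/Z$. Action 1 leads from $(m,j)$ to $(m,j+1)$ when $j<d_m$. Every other transition leads to the sink. All costs are $\frac12$, except that action 1 at $(m,d_m)$ costs $\frac12(1+\operatorname{sign}c_m)$. The policy $\pi_x$ takes action 1 at $(m,j)$ with probability $x_{i(m,j)}$ and is uniform at the sink.

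The occupancy of $(m,j)$ is $2^{d_m-j}|c_m|\prod_{l<j}x_{i(m,l)}/Z$. The value is $1+Z^{-1}\sum_mc_m\prod_jx_{i(m,j)}$. By \eqref{eq:pg} and the chain rule, $Z\phi_k(\pi_x)$ equals the objective in \eqref{eq:xstep} up to a constant.
\end{proof}

By the chain rule, VGD for $\Pi$ is the same inequality for $F$ on $\Lambda(\cX)$. Three simple instances handle extreme parameters.

\begin{lemma}\label{lem:easy}
There is a constant $\eta_0\ge1$ such that instances exist with
\begin{enumerate}[label=(\alph*)]
\item error $\eps$ at all iterations;
\item error $\Omega(\min\{1,1/(\eta K)\})$ at the first $K$ iterations, if $\eps\le\iota/2$;
\item error $\Omega(1)$ at all iterations, if $\eps\le\iota/2$ and $\eta\ge\eta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take one state with action costs $0$ and $1$, and let $\Pi$ contain only the optimal policy.

For (b) and (c), take $\cX=I$ and start at its right endpoint. In both cases $F$ is convex, so $\Pi$ is $(1,0)$-VGD.

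(b) Let $F=ax$ with $a=\min\{1,\iota/(2\eta K)\}$, padded to weight $1$, so that $Z=2$. Since $\psi'\ge1$, each step has length at most $\eta a$. The error therefore stays at least $a\iota/4$.

(c) Let $F=(x-\frac14-\frac\iota2)^2$, whose minimizer lies in $\Lambda(I)$. The weight is $O(1)$, and $|F'|=\iota$ at both endpoints of $I$. For $\eta$ above a constant, \eqref{eq:xstep} alternates between these endpoints.
\end{proof}

\subsection{A trap with two exits}\label{sec:trap}
Let the hidden variables $h$ range over a convex compact set $\cH\subset[\eps,\frac12]^n\cap(0,1)^n$. Let $f_0,f_1,f_2$ be polynomials in $h$ whose degrees and sums of absolute coefficients are $O(1)$. Assume that for some $g>0$,
\begin{equation}\label{eq:margin}
f_1,f_2\ge\frac g{100},\qquad f_0+f_1+f_2\le65\big(f_0-\min\{f_1,f_2\}\big)\qquad\text{on }\cH .
\end{equation}
Let $0<\sigma\le\frac1{40}$ with $\sigma\ge\eps$. For $x=(q_1,q_2,h)\in\cX=[\sigma,\frac12]^2\times\cH$, put $z_j=2q_j$ and
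\[
F=(1-z_1)(1-z_2)(f_0+z_1f_1+z_2f_2).
\]
Differentiating gives
\[
\partial_{z_j}F=-(1-z_{3-j})\,T_j,\qquad T_j:=f_0-f_j+2z_jf_j+z_{3-j}f_{3-j}.
\]

To obtain a list, expand $F$ and write the $q$-factors first in each monomial. We may add cancelling monomials in $h$, as long as $Z=O(1)$. The weights of $q_1,q_2$ are then at most a constant $W$. Pad each of them by $10W$. Apply Lemma~\ref{lem:realize}, and start from $q_1^1=q_2^1=\sigma$. Superscripts on variables denote the iteration.

\begin{lemma}\label{lem:trap}
There are constants $c_0,\omega>0$ such that the following hold when $\eps\le c_0g$.
\begin{enumerate}[label=(\alph*)]
\item $\Pi$ is $(100,0)$-VGD, and the error is $\Omega(g)$ whenever $q_1,q_2\le\frac1{40}$.
\item If $q_1^t,q_2^t\le\frac1{40}$ for all $t\le k$, then there are $\omega_j^t\in[\omega,1.2\,\omega]$ such that
\begin{equation}\label{eq:window}
\psi(q_j^{k+1})-\psi(\sigma)\le\eta\max_{1\le l\le k+1}\ \sum_{t=l}^k\omega_j^tT_j^t .
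\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition \eqref{eq:margin} implies $f_0-\min\{f_1,f_2\}=\Omega(g)$. Replacing $h$ by $\Lambda(h)$ changes each $f_j$ by $O(\eps)$. So for small $c_0$, on $\Lambda(\cH)$ all $f_j$ are nonnegative and $f_0+f_1+f_2\le100(f_0-\min\{f_1,f_2\})$.

On $\Lambda(\cX)$ we have $z_j\in[0,1]$, and $z_j=1$ is feasible. Hence $\min_{\Lambda(\cX)}F=0$. Given $x\in\Lambda(\cX)$, choose $j\in\{1,2\}$ with the smaller $f_j$, and let $\tilde x$ be $x$ with $z_j$ replaced by $1$. Then
\[
\ip{\nabla F(x),x-\tilde x}=(1-z_1)(1-z_2)T_j\ge(1-z_1)(1-z_2)(f_0-f_j)\ge F(x)/100 .
\]
This is VGD. At a point of $\cX$ with $q_1,q_2\le\frac1{40}$, the error is $F/Z\ge0.9f_0/Z=\Omega(g)$.

(b) In \eqref{eq:xstep} the variable $q_j$ separates from the others. Its optimality condition gives
\[
\psi(q_j^{t+1})\le\max\{\psi(\sigma),\ \psi(q_j^t)+\eta\,\omega_j^tT_j^t\},\qquad\omega_j^t=\frac{2(1-z^t_{3-j})}{w_{q_j}(x^t)}\in\Big[\frac{1.9}{11W},\frac2{10W}\Big].
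\]
Take $\omega=1.9/(11W)$ and unroll the recursion.
\end{proof}

The next two lemmas supply the hidden dynamics. They are proved in Appendices~\ref{app:cycle} and~\ref{app:clock}.

\begin{lemma}[Cycle]\label{lem:cycle}
There is a constant $0<c_1\le1/\eta_0$ with the following property. Suppose that $\eta\le\eta_0$, $0<\delta\le c_1$, $0<\sigma\le c_1\eta\delta$, $\eps\le\sigma$, and
\[
\psi(\sigma+\delta)-\psi(\sigma)\le c_1\eta .
\]
Then some instance has error $\Omega(\delta)$ at all iterations.
\end{lemma}

\begin{lemma}[Long path]\label{lem:clock}
There are constants $N_0,C_2\ge1$ and $c_2>0$ with the following property. Let $N\ge N_0$ be an integer and $\bar q=1/(32000N)$. Suppose that $\eta\le\eta_0$, $0<g\le1/N$, $0<\sigma\le\bar q$, $\eps\le\min\{\sigma,c_0g\}$, and
\[
\psi(\bar q)-\psi(\sigma)\ge C_2\,gN .
\]
Then some instance has error $\Omega(g)$ at all iterations $k\le c_2N^2/\eta$.
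\end{lemma}

\subsection{Proof of the lower bounds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:easy}(a) and (c), we may assume $\eps\le\iota/2$ and $\eta\le\eta_0$. Enlarge $N_0$ so that $\bar q\le c_1$, and set $N=\max\{N_0,\lceil\sqrt{\eta K/c_2}\,\rceil\}$. Then Lemma~\ref{lem:clock}, when it applies, covers the first $K$ iterations.

\emph{General $R$.} If $\eta\le K^{-1/3}$, apply Lemma~\ref{lem:easy}(b). Otherwise $N=\Theta(\sqrt{\eta K})$. Put
\[
\sigma=\tfrac12c_1\eta\bar q,\qquad\delta=\bar q-\sigma\ge\tfrac12\bar q,\qquad g=\frac{c_1\eta}{C_2N}\le\frac1N .
\]
All three are $\Omega(\eta/N)=\Omega(\sqrt{\eta/K})=\Omega(K^{-2/3})$. If $\eps>\min\{\sigma,c_0g\}$, apply Lemma~\ref{lem:easy}(a). If not, apply Lemma~\ref{lem:cycle} when $\psi(\bar q)-\psi(\sigma)\le c_1\eta$, and Lemma~\ref{lem:clock} when $\psi(\bar q)-\psi(\sigma)>c_1\eta=C_2gN$.

\emph{Negative entropy.} Here $\psi(p)=\log\frac p{1-p}$. Put $g=1/N$ and $\sigma=e^{-C_2}\bar q$, so that $\psi(\bar q)-\psi(\sigma)\ge C_2=C_2gN$. Since $N=O(\sqrt K)$, both $g$ and $\sigma$ are $\Omega(K^{-1/2})$. Apply Lemma~\ref{lem:clock} if $\eps\le\min\{\sigma,c_0g\}$, and Lemma~\ref{lem:easy}(a) otherwise.

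\emph{Euclidean regularizer.} Here $\psi(p)=2p-1$. Take $\delta=c_1\eta/(2\eta_0)$ and $\sigma=c_1\eta\delta=\Theta(\eta^2)$. For every $\eps\le\sigma$, and in particular for $\eps=0$, Lemma~\ref{lem:cycle} gives error $\Omega(\eta)$ at all iterations. Use this instance if $\eta\ge K^{-1/2}$, and Lemma~\ref{lem:easy}(b) otherwise.
\end{proof}

\section{Conclusions and outlook}
Over convex VGD classes, on-policy PMD with a fixed step size has exponent exactly $1/2$ for the entropy and exactly $2/3$ for the Euclidean regularizer. No regular Bregman divergence improves on $2/3$, while a modified proximity term attains $1/K$. Several questions remain.
\begin{itemize}[leftmargin=*]
\item \textbf{Schedules and initialization.} Theorem~\ref{thm:lower} matches the setting of the upper bounds, with a fixed step size and an arbitrary initial policy. It does not cover varying step sizes or a prescribed initialization.
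\item \textbf{Other parameters.} Our bounds are tight in $K$. We do not claim that the dependence on $C_\star$, $A$, $H$ or $\estat$ is optimal.
\item \textbf{Samples.} The iteration bound of Theorem~\ref{thm:fast}(i) is free of $A$, but its penalty has the coefficient $A/\eps$. It therefore does not by itself give a sample complexity free of $A$.
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem[Achiam et~al.(2017)]{cpo} J.~Achiam, D.~Held, A.~Tamar, and P.~Abbeel. Constrained policy optimization. \emph{ICML}, 2017.
\bibitem[Agarwal et~al.(2021)]{agarwal} A.~Agarwal, S.~Kakade, J.~Lee, and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 22(98), 2021.
\bibitem[Agarwal et~al.(2022)]{vrcpi} N.~Agarwal, B.~Bullins, and K.~Singh. Variance-reduced conservative policy iteration. arXiv:2212.06283, 2022.
\bibitem[Alfano et~al.(2023)]{alfano} C.~Alfano, R.~Yuan, and P.~Rebeschini. A novel framework for policy mirror descent with general parameterization and linear convergence. \emph{NeurIPS}, 2023.
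\bibitem[Bhandari and Russo(2024)]{bhandari} J.~Bhandari and D.~Russo. Global optimality guarantees for policy gradient methods. \emph{Operations Research}, 2024.
\bibitem[Carmon et~al.(2020)]{carmon} Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
\bibitem[Chen et~al.(2024)]{chen} H.~Chen, J.~Li, and A.~M.-C. So. Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073, 2024.
\bibitem[DeWeese and Qu(2026)]{deweese} A.~DeWeese and G.~Qu. Revisiting policy gradients for restricted policy classes: Escaping myopic local optima with $k$-step policy gradients. arXiv:2605.10909, 2026.
\bibitem[Foster et~al.(2021)]{foster} D.~Foster, S.~Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[Huang et~al.(2026)]{huang} A.~Huang, N.~Jiang, S.~Kakade, S.~Malladi, A.~Krishnamurthy, and D.~Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.
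\bibitem[Kakade and Langford(2002)]{kl} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem[Lan(2023)]{lan} G.~Lan. Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. \emph{Mathematical Programming}, 198, 2023.
\bibitem[Li et~al.(2021)]{li} G.~Li, Y.~Wei, Y.~Chi, Y.~Gu, and Y.~Chen. Softmax policy gradient methods can take exponential time to converge. \emph{COLT}, 2021.
\bibitem[Li and Wei(2026)]{liwei} W.~Li and K.~Wei. Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853, 2026.
\bibitem[Nesterov(2013)]{nesterov} Y.~Nesterov. Gradient methods for minimizing composite functions. \emph{Mathematical Programming}, 140, 2013.
\bibitem[Rockafellar and Uryasev(2000)]{ru} R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2, 2000.
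\bibitem[Schulman et~al.(2015)]{trpo} J.~Schulman, S.~Levine, P.~Abbeel, M.~Jordan, and P.~Moritz. Trust region policy optimization. \emph{ICML}, 2015.
\bibitem[Sherman et~al.(2025a)]{skma} U.~Sherman, T.~Koren, and Y.~Mansour. Convergence of policy mirror descent beyond compatible function approximation. arXiv:2502.11033, 2025.
\bibitem[Sherman et~al.(2025b)]{skmb} U.~Sherman, T.~Koren, and Y.~Mansour. Convergence and sample complexity of first-order methods for agnostic reinforcement learning. arXiv:2507.04406, 2025.
\bibitem[Shi et~al.(2023)]{shi} C.~Shi, Z.~Qi, J.~Wang, and F.~Zhou. Value enhancement of reinforcement learning via efficient and robust trust region optimization. arXiv:2301.02220, 2023.
\bibitem[Sutton et~al.(1999)]{sutton} R.~Sutton, D.~McAllester, S.~Singh, and Y.~Mansour. Policy gradient methods for reinforcement learning with function approximation. \emph{NeurIPS}, 1999.
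\bibitem[Xiao(2022)]{xiao} L.~Xiao. On the convergence rates of policy gradient methods. \emph{JMLR}, 23(282), 2022.
\bibitem[Yuan et~al.(2023)]{yuan} R.~Yuan, S.~Du, R.~Gower, A.~Lazaric, and L.~Xiao. Linear convergence of natural policy gradient methods with log-linear policies. \emph{ICLR}, 2023.
\end{thebibliography}

\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:expl}}\label{app:expl}
Let $\pi'=(1-\eps)\pi+\eps u$ with $\pi\in\Pi$, so that $\norm{\pi'_s-\pi_s}_1\le2\eps$. By \eqref{eq:vd}, both $|V(\pi')-V(\pi)|$ and $\norm{Q^{\pi'}-Q^\pi}_\infty$ are at most $H^2\eps$. The identity
\[
\mu^{\pi'}-\mu^\pi=\gamma\mu^\pi(P_{\pi'}-P_\pi)(\mathrm{Id}-\gamma P_{\pi'})^{-1}
\]
gives $\norm{\mu^{\pi'}-\mu^\pi}_1\le2H\eps$. By \eqref{eq:pg}, every $\tilde\pi\in\Pi$ then satisfies
\[
|\ip{\nabla V(\pi')-\nabla V(\pi),\pi-\tilde\pi}|\le H(2H\eps\cdot H+2H^2\eps)=4H^3\eps,\qquad|\ip{\nabla V(\pi'),\pi-\tilde\pi}|\le H^2 .
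\]
Using the comparator $(1-\eps)\tilde\pi+\eps u\in\Pi^\eps$, we obtain
\[
G(\pi')\ge(1-\eps)\ip{\nabla V(\pi'),\pi-\tilde\pi}\ge\ip{\nabla V(\pi),\pi-\tilde\pi}-5H^3\eps .
\]
Maximize over $\tilde\pi$, apply VGD at $\pi$, and add $V(\pi')-V(\pi)\le H^2\eps$. \qed

\subsection{Proof of Lemma~\ref{lem:cycle}}\label{app:cycle}
The implied constants below do not depend on $c_1$, which is chosen last.

\paragraph{Construction.}
There are three hidden probabilities, parametrized by a triangle:
\[
\cH=\big\{(\alpha,\alpha',p)=(\sigma+\delta X,\ \sigma+\delta Y,\ \tfrac14+\iota Y):\ 0\le X\le Y\le1\big\}.
\]
Let $y=(p-\frac14)/\iota$, an affine function of $p$ that equals $Y$ on $\cH$. Put $g=100\delta$ and
\[
f_0=\frac g{10}+(\alpha-\sigma)\Big(y-\frac12\Big)+\frac{\alpha'-\sigma}4,\qquad
f_1=\frac g{100}+gy^4,\qquad f_2=\frac g{100}+g(1-y)^4 .
\]
On $\cH$ we have $f_0=\frac g{10}+\delta(XY-\frac X2+\frac Y4)\in[0.09g,0.11g]$. Also $\min\{f_1,f_2\}\le0.0725g$ and $f_0+f_1+f_2\le1.13g\le65\cdot0.0175g$. So \eqref{eq:margin} holds. For small $c_1$ we have $\eps\le c_0g$, and Lemma~\ref{lem:trap} applies.

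Write the $p$-factors last in each monomial, and add the pair $\pm\frac{W'}2\alpha p$ with $W'=4\eta_0/\iota^2$. A monomial containing $p$ is of one of three kinds. It contains $\alpha$ and has coefficient $O(1)$, or it has coefficient $O(\sigma)$, or it contains some $q_j$ and has coefficient $O(\delta)$. Therefore
\begin{equation}\label{eq:wp}
w_\alpha,w_{\alpha'}=O(1),\qquad W'\alpha\le w_p=O\big(\alpha+\delta(q_1+q_2)\big).
\end{equation}
Start at $(X,Y)=(0,0)$. We prove by induction on $k$ that
\begin{equation}\label{eq:inv}
q_1^k,q_2^k\le\sigma+\eta\omega g .
\end{equation}
The right-hand side is $O(\eta\delta)=O(c_1)$, so it is at most $\frac1{40}$ for small $c_1$.

\paragraph{The hidden variables cycle.}
Suppose \eqref{eq:inv} holds at iteration $k$. Let $\Phi(X,Y)$ be the part of the objective \eqref{eq:xstep} that depends on $h$, divided by $\delta$. By the assumption on $\psi$, the divergences in $\alpha$ and $\alpha'$ contribute $O(c_1)$ to $\nabla\Phi$. Hence, throughout the triangle,
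\begin{align*}
\partial_X\Phi&=Y^k-\tfrac12+O(c_1),\\
\partial_Y\Phi&=X^k+\tfrac14+O(c_1)+\frac{\iota\,w_p(x^k)}{\eta\delta}\big(\psi(p)-\psi(p^k)\big).
\end{align*}
If $X^k=0$, then \eqref{eq:wp} gives $w_p=O(\sigma+\eta\delta^2)$, and the last term is also $O(c_1)$. For small $c_1$, the iterates therefore move as follows.
\begin{itemize}[leftmargin=*]
\item \emph{From $(0,0)$.} Since $\partial_X\Phi<0$, the minimizer has $X=Y$. Along that edge the derivative is $-\frac14+O(c_1)<0$. The next point is $(1,1)$.
\item \emph{From $(1,1)$.} Since $\partial_X\Phi>0$, the minimizer has $X=0$. For $Y\le\frac12$, the last term of $\partial_Y\Phi$ is at most $-\iota^2W'/(2\eta_0)=-2$, so $\partial_Y\Phi<0$. The next point is $(0,Y')$ with $Y'\ge\frac12$.
\item \emph{From $(0,Y')$ with $Y'\ge\frac12$.} Since $\partial_Y\Phi>0$, the minimizer has $X=Y$. Along that edge the derivative is at least $\frac14-O(c_1)>0$. The next point is $(0,0)$.
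\end{itemize}

\paragraph{The exit probabilities stay small.}
Under \eqref{eq:inv} and for small $c_1$,
\[
T_1\le g(0.11-Y^4),\qquad T_2\le g\big(0.11-(1-Y)^4\big).
\]
Any three consecutive iterations include one with $Y=0$ and one with $Y=1$. They contribute at most $\omega g(3\cdot1.2\cdot0.11-1)<0$ to a sum in \eqref{eq:window}. So every such sum is at most $2\cdot1.2\cdot0.11\,\omega g<\omega g$. Since $\psi'\ge1$, \eqref{eq:inv} holds at iteration $k+1$. By Lemma~\ref{lem:trap}(a), the error is always $\Omega(\delta)$. \qed

\subsection{Proof of Lemma~\ref{lem:clock}}\label{app:clock}
\paragraph{Construction.}
Let $\cH=I^N$, with coordinates $p_i=\frac14+\iota y_i$ and $y_i\in[0,1]$. Set $y_0=1$, $y_{N+1}=0$, $v=1/(100N)$, and
\[
P=\sum_{i=0}^N(1-y_i)y_{i+1},\qquad\lambda_i=y_i(1-y_{i+1}),\qquad S_j=\sum_{\substack{0\le i\le N\\ i\equiv j\ (\mathrm{mod}\ 2)}}\lambda_i^4 .
\]
Define
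\[
f_0=g\Big(\frac1{10}+2P-v\sum_{i=1}^Ny_i\Big),\qquad f_j=g\Big(\frac1{100}+S_j\Big)\quad(j=1,2).
\]
As polynomials in $p$, these have degree at most $8$ and sums of absolute coefficients $O(gN)=O(1)$.

Since $\lambda_i-(1-y_i)y_{i+1}=y_i-y_{i+1}$, we have $\sum_i\lambda_i=1+P$. So one parity class has $\sum\lambda_i\le r:=(1+P)/2$, and
\[
\min\{S_1,S_2\}\le\min\{r,r^4\}\le\tfrac1{16}+P .
\]
The last step uses convexity of $r^4$ when $P\le1$, and $r\le P$ when $P\ge1$. It follows that
\[
f_0-\min\{f_1,f_2\}\ge g(0.0175+P),\qquad f_0+f_1+f_2\le g(1.12+3P),
\]
which gives \eqref{eq:margin}.

Each $p_i$ occurs in $O(1)$ monomials of $F$, all with coefficients $O(g)$. Its weight is thus at most $W'g$ for a constant $W'$. Pad each $p_i$ by $10W'g$. This keeps $Z=O(1)$, so Lemma~\ref{lem:trap} applies. Start at $y_1=\dots=y_N=0$.

\paragraph{The update.}
Let $k^*$ be the first iteration at which some $q_j$ exceeds $\bar q$ or all $y_i$ equal $1$, and consider $k<k^*$. We have $|\partial_{y_i}S_j|\le4$, so $|z_1\partial_{y_i}S_1+z_2\partial_{y_i}S_2|\le16\bar q=v/20$. The problem \eqref{eq:xstep} separates over coordinates. Extend $\psi|_I$ affinely to a $C^1$ function on $\R$ and apply the mean value theorem. This gives
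\begin{equation}\label{eq:y}
y_i^{k+1}=\operatorname{clip}_{[0,1]}\Big(y_i^k+\eta\,\theta_i^k\big[v_i^k-2(1-y_{i-1}^k)+2y_{i+1}^k\big]\Big),
\end{equation}
where $v_i^k\in[0.95v,1.05v]$ and
\[
\theta_i^k=\frac{g(1-z_1^k)(1-z_2^k)}{\iota^2\,\psi'(\hat p)\,w_{p_i}(x^k)}\qquad\text{for some }\hat p\in I .
\]
The quantities $\psi'(\hat p)$ and $w_{p_i}$ each vary by a factor of at most $1.1$, and $(1-z_1)(1-z_2)\in[0.99,1]$. So $\theta_i^k\in[\theta,1.3\,\theta]$ for some $\theta=\Theta(1)$. Put $\ell=0.95\,\eta\theta v$. Then
\[
\ell\le\eta\,\theta_i^kv_i^k\le1.5\,\ell,\qquad\ell=\Theta(\eta/N)=O(1/N).
\]
Let $\chi=1.5(v+\ell)=O(1/N)$, and take $N_0$ so large that $\chi\le\frac14$.

\paragraph{The coordinates rise one at a time.}
\emph{Epoch $i$} consists of the iterations with $y_1=\dots=y_{i-1}=1>y_i$. We claim that epoch $i$ starts with $y_i\le\chi$ and $y_l=0$ for all $l>i$. This holds for $i=1$. Given the claim for $i$, \eqref{eq:y} yields the following facts, by induction over the steps of the epoch.
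\begin{itemize}[leftmargin=*]
\item For $l<i$ the bracket is positive, so $y_l$ stays at $1$.
\item The coordinate $y_i$ grows by at least $\ell$ per step until it reaches $1$.
\item While $y_i\le1-v$, the bracket of $y_{i+1}$ is at most $1.05v-2v<0$. So $y_{i+1}$ stays at $0$, and $y_i$ grows by at most $1.5\ell$ per step.
\item At most $v/\ell+1$ iterations of the epoch have $y_i>1-v$. Each raises $y_{i+1}$ by at most $1.5\ell$. So $y_{i+1}\le\chi$ up to and including the start of the next epoch.
\item For $l\ge i+2$ the bracket is at most $1.05v-\frac32<0$, so $y_l$ stays at $0$.
\end{itemize}
This proves the claim for $i+1$. It also shows that a complete epoch has between $1/(3\ell)$ and $1/\ell+1$ iterations, and that $P=(1-y_i)y_{i+1}=O(1/N)$ during epoch $i$.

\paragraph{The exit probabilities stay small.}
Since $P$, $z_1$ and $z_2$ are $O(1/N)$,
\[
T_j\le g\big(0.09+O(1/N)-S_j\big).
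\]
In a complete epoch $i$, consider the iterations with $y_i\le1-v$. There $\lambda_{i-1}=1-y_i$ and $\lambda_i=y_i$. So one of $S_1,S_2$ equals $y_i^4$ at all these iterations, and the other equals $(1-y_i)^4$. The values of $y_i$ cross $[\chi,1-v]$ in steps of at most $1.5\ell$. Comparing with $\int_0^1t^4\,dt=\frac15$ gives, for both $j$,
\[
\sum_{k\in\text{epoch}}S_j^k\ge\frac{\frac15-O(1/N)}{1.5\,\ell}.
\]
Consequently, for large $N_0$,
\[
\sum_{k\in\text{epoch}}\omega_j^kT_j^k\le\frac{\omega g}\ell\Big(1.2\cdot0.09-\frac2{15}+O(1/N)\Big)<0 .
\]

Any interval of iterations before $k^*$ consists of complete epochs and at most two partial ones. A partial epoch contributes $O(g/\ell)$ to the sum in \eqref{eq:window}. Therefore
\[
\psi(q_j^{k^*})-\psi(\sigma)\le O(\eta g/\ell)\le C_2\,gN
\]
for a suitable constant $C_2\ge1$. By the hypothesis of the lemma, $q_j^{k^*}\le\bar q$ for both $j$. So $k^*$ is reached only when all $N$ epochs are complete, and $k^*>N/(3\ell)=\Omega(N^2/\eta)$. Until then the error is $\Omega(g)$ by Lemma~\ref{lem:trap}(a). \qed

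\end{document}
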